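# Lazy Play against Budgeted Adversaries

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how often a player must change his action to do well against an adversary on a budget. For every inverse-nonnegative game with $n$ actions and every monotone budget, we show that $O(\varepsilon^{-1}\log n)$ expected switches suffice to come within a factor $1+\varepsilon$ of the minimax value $V$. If each switch costs $\mu$, the value rises to at most $(\sqrt V+\sqrt{\mu\ln n})^2$. The first bound is optimal up to a constant factor, and the second has asymptotically optimal constants. The strategy can be computed from random walks. For general nonnegative games, even $n^{\Omega(1)}$ switches can leave a gap of $n^{\Omega(1)}$.

## 1 Introduction

A Player hides on an edge of the complete graph on $N$ vertices, with $N$ even. In each round an Adversary searches one edge, and the Player pays \$1 if he is on it. The Player sees where the Adversary has searched, and may move between rounds. The game ends once the searched edges contain a perfect matching.

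This is a repeated game against a *budgeted adversary*, and Abernethy and Warmuth [1] tell us how to play it. Before each round, the Player simulates random searches until a perfect matching appears, and hides on the edge that completed it. This strategy is minimax optimal. Its expected payment over the whole game is only about $(\ln N)/N$.

However, this Player may move in every round. At the other extreme, a Player who never moves does very badly. The Adversary can search all edges that avoid one random vertex, and so find him with probability $1-2/N$. How much moving is really needed?

One might expect the answer to depend on the budget. A budget can be any monotone function of the Adversary's action counts, and a single play can change which hiding places are attractive. In fact $O(\varepsilon^{-1}\log n)$ expected switches always suffice for cost $(1+\varepsilon)V$. This holds for all the inverse-nonnegative games of [1], and the bound depends on neither the budget, the payoffs, nor the length of the game.

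Our strategy gives each of the Adversary's actions a fictitious clock, and prefers to be exposed to actions whose clocks are behind. It advances a clock only when a simulated random walk shows that the corresponding action has too much weight. Since the clocks never run backwards, the weights cannot oscillate for free, and a single potential pays for both the losses and the switches.

### 1.1 Budgets and Switching

Switching has been studied extensively when the goal is to compete with the best of $n$ experts. Blum and Burch [4] analyzed exponential weights with movement costs, and lazy forecasters appear in [6, 8, 9]. Altschuler and Talwar [2] determine the regret under a limit on switches, up to logarithmic factors. Azimzadeh and Bayraktar [3] treat an adversary who sees the learner's past choices. Our Adversary, like that of [2], does not see the Player's coins.

These algorithms can be used against a budget. For the identity payoff matrix, a suitably tuned one gives our $(1+\varepsilon)$ guarantee when $V$ is at least of order $\varepsilon^{-2}\ln n$. In that regime only the loss of the best expert matters, to first order. For smaller $V$ the shape of the budget matters, and the additive term in a regret bound can dwarf the value. In the hiding game it is of order $\ln N$, against a value of $(\ln N)/N$. Our guarantee has no additive term. Section 4.2 shows that such a guarantee is not a general feature of games with bounded losses.

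The conference version of [1] applies random playouts to one particular metrical task system. We know of no earlier bound on switching relative to the minimax value of an arbitrary budget.

We borrow the movement bound for exponential weights from [4], and the device of resampling only when necessary from [4, 8, 9]. The clocks are suggested by Meyer's theorem [10]: counting processes with continuous compensators and no common jumps become independent Poisson processes when each is timed by its own compensator. A worst-case sequence comes with no compensator, so our Player invents one, in the spirit of defensive forecasting [11]. The proofs use neither of these last two results.

## 2 Setting

### 2.1 Repeated Games with Budgets and Switches

The Player chooses rows of a cost matrix $M$, and the Adversary chooses among its $n\ge2$ columns. After the columns $i_1,\dots,i_t$ have been played, the *state* is $\mathbf s_t=\mathbf e_{i_1}+\dots+\mathbf e_{i_t}$.

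A *budget* is a coordinatewise nonincreasing function $\delta:\mathbb N_0^n\to\{0,1\}$ with $\delta(\mathbf 0)=1$ and $\delta\not\equiv1$. The game ends with the first round $t$ for which $\delta(\mathbf s_t)=0$, and that round is charged. A sequence $\sigma=(i_1,\dots,i_T)$ is *legal* if $\delta(\mathbf s_t)=1$ for all $t<T$.

A strategy chooses the row $X_t$ from $i_1,\dots,i_{t-1}$ and private coins. Its expected cost and expected number of switches are
$$
C(\sigma)=\mathbb E\sum_{t=1}^T M_{X_t,i_t},\qquad S(\sigma)=\sum_{t=2}^T\Pr(X_t\ne X_{t-1}).
$$
The value of the game with a fee $\mu\ge0$ per switch is
$$
V_\mu(M,\delta)=\inf_{\text{strategies}}\ \sup_{\sigma\text{ legal}}\ \big(C(\sigma)+\mu S(\sigma)\big).
$$
We write $V=V(M,\delta)=V_0(M,\delta)$.

### 2.2 Inverse-nonnegative Matrices

A square matrix is *inverse-nonnegative* if it is invertible and its inverse has nonnegative entries. For such an $M$, put
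$$
a_i=(M^{-1}\mathbf 1)_i>0,\qquad A=\sum_i a_i,\qquad a_{\min}=\min_i a_i,\qquad \mathbf m_i=\mathbf e_i^\top M^{-1}/a_i .
$$
Each $\mathbf m_i$ is a distribution on rows. It has expected cost $1/a_i$ against column $i$, and $0$ against every other column.

**Theorem 2.1** (Abernethy and Warmuth [1]). *Let $M$ be inverse-nonnegative. Let $\Lambda$ be the expected length of the game when the columns are drawn independently with probabilities $a_i/A$. Then $V=\Lambda/A$.*

We use this in continuous time. Let $\Pi(u)$ be a vector of independent Poisson processes with rates $a_1,\dots,a_n$, and define
$$
V(\mathbf s)=\mathbb E\min\{u\ge0:\delta(\mathbf s+\Pi(u))=0\}.
$$
This is finite, nonincreasing in $\mathbf s$, and zero when $\delta(\mathbf s)=0$. By Theorem 2.1 it is the value of the game started at $\mathbf s$. In particular $V(\mathbf 0)=V\ge1/A$.

Our algorithm outputs distributions $\mathbf p_1,\mathbf p_2,\dots$ on $[n]$, which are turned into rows as follows. Draw $J_1\sim\mathbf p_1$. At round $t\ge2$, keep the current index $J$ with probability $\min\{1,p_{t,J}/p_{t-1,J}\}$. Otherwise redraw it in proportion to $(\mathbf p_t-\mathbf p_{t-1})_+$. Draw a row from $\mathbf m_{J_t}$ in the first round and whenever the index changes, and otherwise keep the row.

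By induction, $J_t\sim\mathbf p_t$, and $X_t$ has law $\mathbf m_{J_t}$ given $J_t$. Hence
$$
C(\sigma)=\sum_{t=1}^T c_t,\qquad S(\sigma)\le\sum_{t=2}^T d_t,\qquad\text{where}\quad c_t=\frac{p_{t,i_t}}{a_{i_t}},\quad d_t=\tfrac12\|\mathbf p_t-\mathbf p_{t-1}\|_1 .\tag{1}
$$

## 3 The lazy algorithm and its approximation

Throughout this section $M$ is inverse-nonnegative. In 3.1 we charge a fee for each switch. In 3.2 we bound the cost and the switches separately, and discuss the running time.

### 3.1 A Fee per Switch

A *record* $(\mathbf h,P)$ consists of clock readings $\mathbf h\in[0,\infty)^n$ and a finite multiset $P$ of points $(i,u)$ with $0\le u\le h_i$. We call $i$ the type of the point and $u$ its time. The points of $P$ will be the Adversary's past plays, each stamped with the reading of its own clock.

A *completion* of the record adds *simulated* points. Independently for each $i$, those of type $i$ form a Poisson process of rate $a_i$ on $(h_i,\infty)$. Let $\tilde{\mathbf s}(u)$ count, by type, all recorded and simulated points with time at most $u$. Define
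$$
\begin{aligned}
\tau&:=\min\{u\ge0:\delta(\tilde{\mathbf s}(u))=0\},\\
\Psi(\mathbf h,P)&:=\mathbb E\,\tau,\\
g_i(\mathbf h,P)&:=\Pr(\tau\text{ is the time of a simulated point of type }i).
\end{aligned}
$$
Thus $\Psi(\mathbf 0,\emptyset)=V$, and in general $\Psi\le\max_i h_i+V<\infty$.

The first lemma shows that $g_i$ measures both the effect of advancing clock $i$ and the effect of recording a play of $i$. Part (c) extends to records the identity of [1] between stopping probabilities and differences of expected walk lengths.

**Lemma 3.1.** *For every record, every $i$ and every $\theta\ge0$:*

(a) $\Psi(\mathbf h+\theta\mathbf e_i,P)-\Psi(\mathbf h,P)=\int_0^\theta g_i(\mathbf h+u\mathbf e_i,P)\,du$;

(b) $|g_i(\mathbf h+\theta\mathbf e_i,P)-g_i(\mathbf h,P)|\le a_i\theta$;

(c) $\Psi(\mathbf h,P)-\Psi(\mathbf h,P^+)=g_i(\mathbf h,P)/a_i$, *where $P^+$ is $P$ with the point $(i,h_i)$ added.*

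*Proof.* We couple the completions of $(\mathbf h,P)$ and $(\mathbf h+\theta\mathbf e_i,P)$ in two ways.

First, delay every simulated point of type $i$ by $\theta$. This increases $\tau$ by an amount in $[0,\theta]$. Almost surely, bounded intervals contain finitely many points and no simulated point shares its time with another point. So for all small enough $\theta$, the increase is $\theta$ if $\tau$ is the time of a simulated point of type $i$, and is $0$ otherwise. By dominated convergence, $\Psi$ has right derivative $g_i$ in $h_i$. It is also 1-Lipschitz in $h_i$, which proves (a).

Second, delete the simulated points of type $i$ in $(h_i,h_i+\theta]$. What remains is a completion of $(\mathbf h+\theta\mathbf e_i,P)$, independent of the deleted points. Something is deleted with probability at most $a_i\theta$, which proves (b).

For (c), let $\tau'$ be the stopping time after deletion, and let $\theta\to0$.

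- If no point is deleted, then $\tau'=\tau$.
- Two or more points are deleted with probability $O(\theta^2)$. Since $0\le\tau'-\tau\le\tau'$ and $\tau'$ is independent of this event, it contributes $O(\theta^2)$ to $\mathbb E(\tau'-\tau)$.
- Exactly one point is deleted with probability $a_i\theta+O(\theta^2)$. Moving that point to time $h_i$ changes $\tau$ by at most $\theta$. Together with the Lipschitz property, this shows that the conditional means of $\tau'$ and $\tau$ are $\Psi(\mathbf h,P)+O(\theta)$ and $\Psi(\mathbf h,P^+)+O(\theta)$.

So the right derivative of $\Psi$ in $h_i$ also equals $a_i\big(\Psi(\mathbf h,P)-\Psi(\mathbf h,P^+)\big)$. $\square$

The Player uses exponential weights on the clock readings. For $\eta>0$ let
$$
F(\mathbf h):=-\frac1\eta\ln\Big(\frac1n\sum_j e^{-\eta h_j}\Big),\qquad
p_i(\mathbf h):=\frac{\partial F}{\partial h_i}=\frac{e^{-\eta h_i}}{\sum_j e^{-\eta h_j}} .
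$$
Then $F(\mathbf 0)=0$ and
$$
0\le\min_i h_i\le F(\mathbf h)\le\min_i h_i+\frac{\ln n}{\eta}.\tag{2}
$$
As $h_i$ increases, $p_i$ decreases at rate $\eta p_i(1-p_i)\le\eta p_i$, and all other weights increase. Therefore
$$
\tfrac12\|\mathbf p(\mathbf h+\theta\mathbf e_i)-\mathbf p(\mathbf h)\|_1\le\eta\big(F(\mathbf h+\theta\mathbf e_i)-F(\mathbf h)\big).\tag{3}
$$

---

**Algorithm 1** ClockWalk

Input: $\mu,\eta,\gamma>0$. Set $\lambda:=1+\mu\eta$, $\mathbf h:=\mathbf 0$ and $P:=\emptyset$.

In round $t$, with $\gamma_t:=\gamma a_{\min}/(8t^2)$ and $\theta_t:=\gamma_t/(\lambda A+\eta)$:

1. Obtain estimates $\hat g_i$ with $\lambda|\hat g_i-g_i(\mathbf h,P)|\le\gamma_t$ for all $i$.
2. If some $i$ has $p_i(\mathbf h)>\lambda\hat g_i+3\gamma_t$, increase $h_i$ by $\theta_t$ and return to step 1.
3. Output $\mathbf p_t:=\mathbf p(\mathbf h)$.
4. Observe $i_t$ and add the point $(i_t,h_{i_t})$ to $P$.

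---

For the theorems one may take $\hat g_i=g_i$. The lemmas hold for any estimates of the stated accuracy. We call
$$
\Phi:=\lambda\Psi(\mathbf h,P)-F(\mathbf h)
$$
the *potential*. It starts at $\lambda V$. The next lemma shows that it always holds enough in reserve to pay for the switches.

**Lemma 3.2.** *At every moment of a run on a legal sequence, if $\mathbf s$ is the current state, then*
$$
\Phi\ge\lambda V(\mathbf s)+\mu\eta F(\mathbf h)-\frac{\lambda\ln n}{\eta}.
$$

*Proof.* Let $h_*=\min_i h_i$. We claim that $\Psi\ge h_*+V(\mathbf s)$.

Suppose $\delta(\mathbf s)=1$. Generate the completion by delaying the points of each $\Pi_i$ by $h_i$. Then $\tilde{\mathbf s}(u)\le\mathbf s+\Pi((u-h_*)_+)$ for all $u$, and the claim follows from the monotonicity of $\delta$.

Suppose $\delta(\mathbf s)=0$. Then the last point has just been recorded, with a time of at least $h_*$. For $u<h_*$, the vector $\tilde{\mathbf s}(u)$ is at most the previous state, which was within budget. So $\tau\ge h_*$, and the claim holds because $V(\mathbf s)=0$.

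Now (2) gives $\Phi\ge\lambda\big(V(\mathbf s)+F-\eta^{-1}\ln n\big)-F$, and $\lambda-1=\mu\eta$. $\square$

**Lemma 3.3.** *Every round of Algorithm 1 terminates, and the potential never increases. For every legal sequence of length $T$,*
$$
\sum_{t=1}^T c_t+\mu\sum_{t=2}^T d_t+\lambda V(\mathbf s_T)\le\lambda\Big(V+\frac{\ln n}{\eta}\Big)+\gamma .
$$

*Proof.* Suppose clock $i$ is advanced in round $t$. Just before the advance, $p_i-\lambda g_i>2\gamma_t$. By Lemma 3.1(b), and since $p_i$ is $\eta$-Lipschitz in $h_i$, this difference stays above $2\gamma_t-(\eta+\lambda a_i)\theta_t\ge\gamma_t$ during the advance. By Lemma 3.1(a), the potential drops by at least $\gamma_t\theta_t$.

By Lemma 3.1(c), recording $i_t$ lowers the potential by $\lambda g_{i_t}/a_{i_t}\ge0$. So $\Phi$ never increases. By Lemma 3.2, the number of advances in round $t$ is at most
$$
\frac{\lambda(V+\eta^{-1}\ln n)}{\gamma_t\theta_t}.\tag{4}
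$$

When step 3 is reached, $p_i\le\lambda g_i+4\gamma_t$ for every $i$. Whichever column the Adversary plays,
$$
c_t\le\frac{\lambda g_{i_t}}{a_{i_t}}+\frac{\gamma}{2t^2}.
$$
The first term on the right is the drop of the potential in step 4. Summing over rounds gives $\sum_t c_t\le\lambda V-\Phi+\gamma$, where $\Phi$ is the final potential.

The clocks only move forward, so (3) telescopes to $\sum_t d_t\le\eta F(\mathbf h)$ for the final $\mathbf h$. Combining these two inequalities with Lemma 3.2 proves the bound. $\square$

We can now state our main result.

**Theorem 3.1.** *For every inverse-nonnegative $n\times n$ matrix $M$, every budget $\delta$ and every $\mu>0$,*
$$
V_\mu(M,\delta)\le\Big(\sqrt{V(M,\delta)}+\sqrt{\mu\ln n}\Big)^2 .
$$

*Proof.* Take $\eta=\sqrt{\ln n/(\mu V)}$. By (1) and Lemma 3.3, every legal sequence satisfies
$$
C(\sigma)+\mu S(\sigma)\le(1+\mu\eta)\Big(V+\frac{\ln n}\eta\Big)+\gamma=V+2\sqrt{\mu V\ln n}+\mu\ln n+\gamma .
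$$
Since $\gamma>0$ is arbitrary, the theorem follows. $\square$

### 3.2 A Limit on Expected Switches

With $\mu$ of order $\varepsilon^2V/\ln n$, the same algorithm has cost at most $(1+\varepsilon)V$ and makes $O(\varepsilon^{-2}\ln n)$ switches. We can save a factor of $1/\varepsilon$. By Lemma 3.3, a Player who has switched often must have paid less than he allowed for. He can spend the savings on being lazier.

**Theorem 3.2.** *For every inverse-nonnegative $n\times n$ matrix, every budget and every $\varepsilon\in(0,1]$, there is a strategy such that on all legal sequences*
$$
C(\sigma)\le(1+\varepsilon)V\qquad\text{and}\qquad S(\sigma)\le\frac{80\ln n}{\varepsilon}.
$$

*Proof.* Play in phases $j=0,1,\dots$, and let $\varepsilon_j=2^j\varepsilon/4$. If phase $j$ starts in state $\mathbf s$, run a fresh copy of Algorithm 1 for the budget $\delta(\mathbf s+\cdot)$, with
$$
\eta=\frac{\ln n}{\varepsilon_jV},\qquad \mu=\frac{\varepsilon_j^2V}{\ln n},\qquad\gamma=\varepsilon_jV .
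$$
Here $V$ is always the value of the original game, and $\lambda=1+\varepsilon_j$. Let $C_j$ and $D_j$ be the sums of the $c_t$ and $d_t$ of this copy. The phase is *completed* after the first round in which $D_j\ge8\varepsilon_j^{-1}\ln n$.

Suppose $\varepsilon_j\le1$, and let $\mathbf s'$ be the state after any round of phase $j$. Lemma 3.3 and $V(\mathbf s)\le V$ give
$$
C_j+\mu D_j+V(\mathbf s')\le(1+\varepsilon_j)\big(V(\mathbf s)+\varepsilon_jV\big)+\varepsilon_jV\le V(\mathbf s)+4\varepsilon_jV.\tag{5}
$$
On completion we have $\mu D_j\ge8\varepsilon_jV$, and so
$$
0\le C_j+V(\mathbf s')\le V(\mathbf s)-4\varepsilon_jV.\tag{6}
$$
This forces $\varepsilon_j\le1/4$. By induction, every phase that starts has $\varepsilon_j\le1/2$.

Let $j^*$ be the last phase. Adding (6) for $j<j^*$ and (5) for $j^*$ gives
$$
C(\sigma)\le V+4V\Big(\varepsilon_{j^*}-\sum_{j<j^*}\varepsilon_j\Big)=V+4\varepsilon_0V=(1+\varepsilon)V .
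$$
Counting a possible switch at its start, phase $j$ contributes at most $8\varepsilon_j^{-1}\ln n+2\le10\varepsilon_j^{-1}\ln n$ expected switches. These sum to at most $80\varepsilon^{-1}\ln n$. $\square$

We close this section with the running time, given $V$ and an oracle for $\delta$. To produce the $r$-th vector of estimates, simulate
$$
\Big\lceil\frac{\lambda^2}{2\gamma_t^2}\ln\frac{4nr^2}{\rho}\Big\rceil
$$
completions and take empirical frequencies. By Hoeffding's inequality and a union bound, all estimates are accurate with probability at least $1-\rho$. On that event the bounds above hold conditionally on the simulations.

Suppose the estimates so far have been accurate. Then $\Phi\le\lambda V$, so $\Psi\le V+F$. By optional stopping and (2), the expected number of simulated points up to time $\tau$ is
$$
\sum_i a_i\,\mathbb E(\tau-h_i)_+\le A\big(\Psi-\min_i h_i\big)\le A\big(V+\eta^{-1}\ln n\big).
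$$
Together with (4) and $AV=\Lambda\ge1$, this bounds the work in round $t$ of the strategy of Theorem 3.2. The expected number of oracle calls and arithmetic operations is polynomial in $n$, $t$, $\Lambda$, $A/a_{\min}$, $1/\varepsilon$ and $\ln(1/\rho)$.

## 4 Lower bounds

### 4.1 Inverse-nonnegative Games

Let $Z_1,\dots,Z_n$ be independent Gaussians with mean $0$ and variance $1/2$, and let $b_n=\mathbb E\max_i Z_i$. It is standard that $b_n>0$ and that $b_n^2/\ln n\to1$ as $n\to\infty$.

**Theorem 4.1.** *Let $n\ge2$.*

(a) *For all $v,\mu>0$, the supremum of $V_\mu$ over inverse-nonnegative $n\times n$ games and budgets with $V=v$ is at least $(\sqrt v+b_n\sqrt\mu)^2-\mu$.*

(b) *For all $\varepsilon>0$ and $S_0<(1+1/\varepsilon)b_n^2-1$, there is a budget for $M=I$ under which no strategy has $C\le(1+\varepsilon)V$ and $S\le S_0$ on all legal sequences.*

Thus the worst case of $V_\mu-V$ is $(1+o(1))\big(2\sqrt{\mu V\ln n}+\mu\ln n\big)$ as $n\to\infty$, uniformly in $V$ and $\mu$. Also, exactly optimal play admits no bound on switching that is independent of the budget, even for $n=2$.

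The proof adapts the random-request adversary for uniform task systems [5], by giving the requests memoryless lengths.

*Proof.* Let $M=I$, and let $\delta_k(\mathbf s)=0$ exactly when $\min_i s_i\ge k$. The value $V^{(k)}$ is the expected maximum of $n$ independent $\mathrm{Gamma}(k)$ variables, so $k\le V^{(k)}\le k+\sqrt{nk}$. Fix $x>0$ and set the fee to $\nu=V^{(k)}/x$, which exceeds $1$ for large $k$. We claim that
$$
\liminf_{k\to\infty}\frac{V_\nu(I,\delta_k)}{\nu}\ge(\sqrt x+b_n)^2-1.\tag{7}
$$

The Adversary plays independent *bursts*. In each he picks a uniformly random column and repeats it $G$ times, where $G\in\{1,2,\dots\}$ is geometric with mean $\nu$. Let $B$ be the number of bursts started before the game ends.

Fix the Player's coins and the history before a burst. With probability $1/n$, the burst's column $i$ equals the Player's row in its first round. In that case, let $r\le\infty$ be the number of rounds that would be played, if $i$ were repeated forever, before the Player leaves $i$ or the game ends. This number does not depend on $G$. Charge the burst
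$$
\min(G,r)+\nu\,\mathbf 1\{G>r\}.
$$
By memorylessness, the mean of this charge is $\mathbb EG=\nu$. All charges are actually paid, except possibly the fee in the last burst. Hence $V_\nu\ge\nu\,\mathbb EB/n-\nu$.

To compute $\mathbb EB/n$, attach to the bursts the arrival times of an independent Poisson process of rate $n$. Then $\mathbb EB/n$ is the expected arrival time of the last burst. The bursts of the different columns arrive independently at rate $1$, and each column needs $1+\mathrm{Bin}(k-1,1/\nu)$ bursts to be played $k$ times. Therefore $\mathbb EB/n=\mathbb E\max_iY_i$, where the $Y_i$ are independent Gamma variables with this random shape.

As $k\to\infty$, the shape converges in law to $1+\mathrm{Poisson}(x)$. The limit law of $Y_i$ thus has Laplace transform $(1+u)^{-1}e^{-xu/(1+u)}$. This is the law of $(\sqrt x+Z_i)^2+(Z_i')^2$, where the $Z_i'$ are independent copies of the $Z_i$. By Fatou's lemma and Jensen's inequality,
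$$
\liminf_{k\to\infty}\frac{\mathbb EB}{n}\ge\mathbb E\max_i\big[(\sqrt x+Z_i)^2+(Z_i')^2\big]\ge(\sqrt x+b_n)^2 .
$$
This proves (7).

For (a), take $x=v/\mu$ and multiply all costs and fees by $\mu/\nu$. The resulting game has value $v$ and fee $\mu$.

For (b), suppose such a strategy exists for every $k$. Then (7) gives $(1+\varepsilon)x+S_0\ge(\sqrt x+b_n)^2-1$. Taking $\sqrt x=b_n/\varepsilon$ contradicts the assumption on $S_0$. $\square$

### 4.2 General Nonnegative Games

Without inverse-nonnegativity, laziness can cost a polynomial factor.

**Theorem 4.2.** *For every integer $R\ge2$ there are an $n\times n$ matrix with entries in $[0,1]$, where $n=16R^7$, and a budget with the following properties. The value is at most $1/R$. Every strategy with $S\le R/4$ on all legal sequences has $C\ge1/8$ on some legal sequence.*

*Proof.* Let $L=4R^3$. A column is a triple $(r,x,y)\in[R]\times[L]\times[L]$, consisting of a *stage*, a *target* and a *label*. A row is a pair $(\ell,z)\in\{0,\dots,R\}\times[L]$. The cost is
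$$
M_{(\ell,z),(r,x,y)}=\begin{cases}1/L&\text{if }r>\ell,\\ \mathbf 1\{x=z\}&\text{if }r\le\ell.\end{cases}
$$
Duplicating rows makes the matrix square and does not help the Player.

A state is within budget if both of the following hold:

- All plays have distinct labels.
- For any two plays $(r,x,y)$ and $(r',x',y')$ with $r\le r'$, possibly the same play, we have $x\ne y'$.

This budget is monotone. A label is a promise that a location is not targeted at that stage or any lower one.

*The value.* Until $2R$ columns have been played, the Player uses $\ell=0$. Afterwards he selects $2R$ past plays with the highest stages. He takes $\ell$ to be the lowest of their stages, and $z$ to be uniform among their labels.

A play with $r>\ell$ costs $1/L$. It is preceded by fewer than $2R$ plays of stage $r$, so there are at most $2R^2$ such plays in all. A play with $r\le\ell$ costs nothing unless its target is one of the selected labels. In that case it costs $1/(2R)$ and ends the game. Hence
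$$
V\le\frac{2R^2}{L}+\frac1{2R}=\frac1R .
$$

*Lazy strategies.* The Adversary plays the stages $1,\dots,R$ in order, each for $R^2$ rounds. In round $t$ he draws $x_t$ uniformly from the locations that are not labels of earlier rounds of the current stage. He then draws $y_t$ uniformly from the locations outside $\{x_1,\dots,x_t,y_1,\dots,y_{t-1}\}$. Since $t\le R^3=L/4$, there are at least $L/2$ choices for $y_t$. The sequence stays within budget.

Let $(\ell_t,z_t)$ be the Player's row. Call round $t$ *sheltered* if $z_t=y_{t'}$ for an earlier round $t'$ of the same stage. Given the past and the Player's coins, an unsheltered round costs at least $1/L$ in expectation, whatever $\ell_t$ is.

A stage can contain a sheltered round only if the Player switches within that stage, or $y_{t'}=z_{t'}$ in one of its rounds. The expected number of such coincidences in the whole game is at most $R^3\cdot2/L=1/2$. So the expected number of sheltered rounds is at most $R^2(R/4+1/2)\le R^3/2$. The expected cost is therefore at least $(R^3/2)/L=1/8$, and some sequence in the support attains this bound. $\square$

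## 5 Applications

1. **Hiding in a graph.** In the game of the introduction, $M=I$ and $n=\binom N2$. The edges found by $\Pi$ up to time $u$ form the random graph $G(N,1-e^{-u})$. Perfect matchings have a sharp threshold at edge probability $(\ln N)/N$ [7]. For the empty record, monotonicity and independent increments give $\Pr(\tau>ju)\le\Pr(\tau>u)^j$ for all integers $j\ge1$. Hence $V=(1+o(1))(\ln N)/N$. By Theorem 3.2, the Player can pay $(1+\varepsilon+o(1))(\ln N)/N$ while moving $O(\varepsilon^{-1}\log N)$ times in expectation.

2. **Experts with unequal stakes.** Suppose one expert errs in each round, and an error of expert $i$ costs $w_i>0$. Then $M=\mathrm{diag}(w_1,\dots,w_n)$. Under any monotone promise about the error counts, $O(\varepsilon^{-1}\log n)$ expected changes of expert give $1+\varepsilon$ times the minimax loss. The spread of the $w_i$ does not enter this bound.

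3. **Task systems with a promise.** Consider a uniform task system with $n$ states and moving cost $\mu$, in which each task charges one unit to one state. Suppose the task counts obey a monotone promise. Theorem 3.1 bounds the minimax total cost by $(\sqrt V+\sqrt{\mu\ln n})^2$, even without lookahead. Here $V$ is the expected time for independent rate-one Poisson tasks to break the promise.

## 6 Open problems

Our bounds on $V_\mu$ meet only as $n\to\infty$. The proof of Theorem 4.1 gives the finer lower bound
$$
\mathbb E\max_i\big[(\sqrt v+\sqrt\mu\,Z_i)^2+\mu (Z_i')^2\big]-\mu .
$$
We do not know whether this is the exact worst case for each $n$. We have also not determined the best constant in Theorem 3.2.

Algorithm 1 uses many simulated walks per round, whereas the strategy of [1] needs only one. Can a lazy strategy also make do with a single walk?

Finally, Theorems 3.2 and 4.2 leave a classification question. Which families of nonnegative matrices allow a constant-factor approximation with $O(\log n)$ switches against every budget?

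## References

[1] J. Abernethy and M. K. Warmuth. Repeated games against budgeted adversaries. Manuscript. Conference version in *Advances in Neural Information Processing Systems 23*, 2010.

[2] J. Altschuler and K. Talwar. Online learning over a finite action set with limited switching. In *COLT*, 2018. arXiv:1803.01548.

[3] P. Azimzadeh and E. Bayraktar. Continuum limits of prediction with expert advice under switching costs. arXiv:2612.29752, 2026.

[4] A. Blum and C. Burch. On-line learning and the metrical task system problem. *Machine Learning*, 39:35–58, 2000.

[5] A. Borodin, N. Linial, and M. Saks. An optimal on-line algorithm for metrical task system. *Journal of the ACM*, 39(4):745–763, 1992.

[6] L. Devroye, G. Lugosi, and G. Neu. Prediction by random-walk perturbation. In *COLT*, 2013.

[7] P. Erdős and A. Rényi. On the existence of a factor of degree one of a connected random graph. *Acta Math. Acad. Sci. Hungar.*, 17:359–368, 1966.

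[8] S. Geulen, B. Vöcking, and M. Winkler. Regret minimization for online buffering problems using the weighted majority algorithm. In *COLT*, 2010.

[9] A. Kalai and S. Vempala. Efficient algorithms for online decision problems. *J. Comput. Syst. Sci.*, 71(3):291–307, 2005.

[10] P.-A. Meyer. Démonstration simplifiée d'un théorème de Knight. In *Séminaire de Probabilités V*, pages 191–195. Springer, 1971.

[11] V. Vovk, A. Takemura, and G. Shafer. Defensive forecasting. In *AISTATS*, 2005.
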